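# A Computational Threshold for Simultaneous Confidence Bounds on GROUP BY Estimates

Claude

*Autonomous unpublished manuscript*

When one sample is used to estimate all groups of a GROUP BY query, the user needs the probability that $k$ of the $n$ confidence intervals fail together. Xu, Jermaine, and Dobra modeled this as the sum-inference (SI) problem for a normal vector and proved it NP-hard. Their proof needs very large scores, whereas the scores of a GROUP BY query all equal one. This article treats unit scores. Let each interval fail with a fixed probability $p$, let $k$ exceed the mean $pn$ by $a=z\sqrt n\ge1$, with $k/n$ bounded away from one, and let $\kappa$ be the condition number of the correlation matrix. We show that the probabilities of exactly $k$ and of at least $k$ failures have a fully polynomial randomized approximation scheme when $\kappa$ is at most a small constant times $n/a$. When $\kappa$ may be a large constant times $n/a$, both are NP-hard to approximate within a factor $e^{cz^2}$, provided that $z\ge n^\delta$ for some $\delta>0$ and that $k$ grows regularly with $n$. On these instances the factor is optimal up to the constant $c$, by a lower bound on the tail probability that we prove for every correlation matrix.

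Categories and Subject Descriptors: H.2.4 [**Database Management**]: Systems—*Query processing*; F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Nonnumerical Algorithms and Problems; G.3 [**Mathematics of Computing**]: Probability and Statistics

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Approximate query processing, simultaneous inference, hardness of approximation, rare events

## 1. INTRODUCTION

Consider estimating the revenue of every store in a chain from a database sample:

```
SELECT SUM(p.PRICE), s.STORE
FROM PRODUCT p, SALES s
WHERE p.ID = s.ID
GROUP BY s.STORE
```

Each of the $n$ stores receives a 95% confidence interval. The estimates share one sample of PRODUCT, so their errors are correlated. A careful user will therefore ask how likely it is that, say, 6% of the intervals are wrong at once. This probability may be small, and then only an answer with small *relative* error is informative.

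Xu et al. [2008] formalized the question as the *sum-inference* (SI) problem. The estimates form a normal vector, each wrong interval incurs a score, and $F[k]$ is the probability that the total score is $k$. Their hardness result (Lemma 3.1 of their article) states that a polynomial-time algorithm for $F[k]$ would imply $P=NP$. It is their reason for turning to approximate solutions.

That result does not cover the query above. The reduction is from subset sum. It makes the estimates independent and places all of the difficulty in superpolynomially large scores. For a GROUP BY query every score is one, and independent estimates then give a binomial distribution. Thus the result leaves open whether correlation itself makes the problem hard, and if so, how much correlation is needed.

### 1.1 Our Contributions

We work with unit scores and a fixed failure probability $p$ per interval. We take $pn+1\le k\le qn$ for a fixed $q<1$, and write $k=pn+a$ and $a=z\sqrt n$. Theorem 3.1 establishes the following.

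—Correlation alone makes the SI problem hard. If $k$ grows regularly with $n$ and $z\ge n^\delta$, then $F[k]$ and its upper tail are NP-hard to approximate within $e^{\Omega(z^2)}$. This holds for correlation matrices of condition number $O(n/a)$. In the example above, the factor is $e^{\Omega(n)}$ and the condition number is bounded.

—The factor is optimal up to the constant in the exponent. For every correlation matrix the upper tail is at least $n^{-O(1)}e^{-O(z^2)}$, and the same holds for $F[k]$ if the condition number is polynomial. This also bounds the cost of plain Monte Carlo, which is nearly optimal on the hard instances under the Satisfiability Hypothesis (Section 2.3).

—The condition number is optimal up to a constant factor. Below a small constant times $n/a$, both probabilities can be approximated to any relative accuracy in randomized polynomial time, even when they are exponentially small.

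### 1.2 Article Organization

Section 2 lists the published results that we use. Section 3 defines the problem and states the main theorem. Section 4 proves hardness, and Section 5 gives the algorithms. Sections 6 to 8 cover open questions, related work, and conclusions. The Appendix shows that the hard matrices arise from actual GROUP BY queries.

## 2. BACKGROUND: APPROXIMATION, PROBABILITY, AND SATISFIABILITY

### 2.1 Approximation

An algorithm approximates $v>0$ *within a factor* $R$ if its output lies in $[v/R,Rv]$ with probability at least $3/4$. A *fully polynomial randomized approximation scheme* (FPRAS) achieves the factor $1+\epsilon$, for $0<\epsilon\le1$, in time polynomial in $1/\epsilon$ and the input length $L$. We describe algorithms using real arithmetic, elementary functions, the normal distribution function $\Phi$, and normal random numbers; polynomially many bits of each suffice.

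Throughout, $Z$ is standard normal with density $\varphi$, $I(\cdot)$ is an indicator, and $\|\cdot\|$ is the Euclidean or operator norm.

### 2.2 Probability

FACT 2.1 [Hoeffding 1963]. *A sum of $n$ independent variables in $[0,1]$ exceeds its mean by $x$ or more with probability at most $e^{-2x^2/n}$. The same bound holds below the mean.*

FACT 2.2 [Laurent and Massart 2000]. *If $g$ is standard normal in $\mathbb R^n$, then $\Pr[\|g\|^2\ge n+2\sqrt{nu}+2u]\le e^{-u}$ for $u>0$.*

FACT 2.3 [Darroch 1964; Jogdeo and Samuels 1968]. *If a sum of $n$ independent Bernoulli variables has integer mean $k$, then $k$ is a mode. In particular, $k$ has probability at least $1/(n+1)$.*

FACT 2.4. *Let $Y\in\mathbb R^n$ have density proportional to $e^{-V}$, where $V$ is smooth, is minimized at $0$, and satisfies $\lambda I\preceq\nabla^2V\preceq\Lambda I$ with $\lambda>0$.*

(i) *Every Lipschitz $f$ satisfies $\operatorname{Var}f(Y)\le\lambda^{-1}E\|\nabla f(Y)\|^2$* [Brascamp and Lieb 1976].

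(ii) *$Y$ can be sampled to total variation distance $\xi$ with $\operatorname{poly}(n,\Lambda/\lambda,1/\xi)$ operations and evaluations of $\nabla V$* [Dalalyan 2017, Corollary 1].

### 2.3 Satisfiability

We use the PCP theorem with nearly linear length [Ben-Sasson and Sudan 2008; Dinur 2007], followed by the linear-size reduction to bounded occurrence [Papadimitriou and Yannakakis 1991].

FACT 2.5. *There are constants $\epsilon_0>0$ and $\Delta$, and a polynomial-time map from 3-CNF formulas with $s$ clauses to formulas with $m\le s(\log s)^{O(1)}$ clauses, with the following properties. Each output clause has three distinct variables, and each variable occurs in at most $\Delta$ clauses. A satisfiable input gives a satisfiable output. An unsatisfiable input gives an output in which every assignment falsifies at least $\epsilon_0m$ clauses.*

We call outputs of the last kind *far*.

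For lower bounds on running time we use the *Satisfiability Hypothesis* (SH) of Stearns and Hunt [1990], in its randomized form. It states that for no $\delta>0$ can a randomized algorithm decide satisfiability of 3-CNF formulas with $s$ clauses in time $\exp(O(s^{1-\delta}))$.

## 3. THE SI PROBLEM FOR GROUP BY QUERIES

### 3.1 The Problem

Xu et al. give each group the score one and an interval extending $t$ standard deviations to either side. We fix a rational $t>0$, put $p=\Pr[|Z|>t]$, and fix $q\in(p,1)$. After the errors are standardized, their problem reads as follows.

**The unit-score SI problem.** Given

—an $n\times n$ correlation matrix $\Sigma$ with rational entries, and

—an integer $k$ with $pn+1\le k\le qn$,

let $X\sim N(0,\Sigma)$ and $\zeta=\sum_iI(|X_i|>t)$. Compute
$$F[k]=\Pr[\zeta=k]\qquad\text{or}\qquad G[k]=\Pr[\zeta\ge k].$$

The mean of $\zeta$ is $pn$ for every $\Sigma$. Table I gives the parameters that govern the problem. Note that $\lambda_-\le1\le\lambda_+$.

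Table I. Parameters of an Instance

| Symbol | Meaning |
|---|---|
| $a$ | The excess $k-pn$, which is at least 1 |
| $z$ | The normalized excess $a/\sqrt n$ |
| $\lambda_-,\lambda_+$ | The smallest and largest eigenvalues of $\Sigma$ |
| $\kappa$ | The condition number $\lambda_+/\lambda_-$, infinite if $\Sigma$ is singular |

### 3.2 The Main Theorem

We prove hardness for each prescribed growth of $k$. Call a sequence $k(n)$ *regular* if it is computable in time $\operatorname{poly}(n)$ and there is a $\delta_0>0$ such that, for all large $n$,
$$pn+1\le k(n)\le qn,\qquad z(n)^2\ge(\log n)^{1+\delta_0},\qquad z(n+1)\le2z(n).$$

THEOREM 3.1. Complexity of the SI problem. *There are positive constants $c_1,C_1,c_2,C_2$, depending only on $t$ and $q$, for which the following hold.*

(a) *Let $k(n)$ be regular. Consider the instances with $k=k(n)$, with $\kappa\le C_1n/a$, and with all off-diagonal entries of $\Sigma$ in $[-1/4,1/4]$.*

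 (i) *If $z\ge n^\delta$ for some $\delta>0$ and all large $n$, then each of $F[k]$ and $G[k]$ is NP-hard to approximate within $e^{c_1z^2}$.*

 (ii) *Under SH, for no $\delta>0$ can either be approximated within $e^{c_1z^2}$ in randomized time $\exp(z^{2-\delta})\operatorname{poly}(n)$.*

(b) *Every instance satisfies*
$$G[k]\ge\frac{e^{-C_2z^2}}{(2n+2)^3},\qquad F[k]\ge\frac{G[k]^2}{12n^4\sqrt\kappa}.$$
*Plain Monte Carlo approximates $G[k]$ within $1+\epsilon$ in time $e^{C_2z^2}\operatorname{poly}(L,1/\epsilon)$. If $\kappa$ is finite, it approximates $F[k]$ within $1+\epsilon$ in time $e^{2C_2z^2}\operatorname{poly}(L,\kappa,1/\epsilon)$.*

(c) *On instances with $\kappa\le c_2n/a$, both $F[k]$ and $G[k]$ have an FPRAS.*

The three parts match one another. On the instances of part (a), part (b) shows that the constant answer 1 is already correct within $e^{O(z^2)}$. So, in the setting of (a)(i), no polynomial-time algorithm improves on this answer by more than a constant in the exponent, unless $P=NP$ (or $RP=NP$, for randomized algorithms). Part (c) shows that the bound on $\kappa$ in part (a) is optimal up to a constant factor. Finally, part (b) gives an FPRAS for polynomial $\kappa$ when $z^2=O(\log n)$, so the exponent $1+\delta_0$ in the definition of regularity cannot be lowered to $1$.

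For example, if $k=pn+n^{0.6}+O(1)$, then the problem passes from having an FPRAS to being NP-hard to approximate within $\exp(\Omega(n^{0.2}))$ at condition number of order $n^{0.4}$.

### 3.3 From Tail Probabilities to Point Probabilities

The next lemma is the second inequality of part (b). It is also needed for hardness. Its proof rotates one normal vector into another, as in the Maurey–Pisier argument [Pisier 1986].

LEMMA 3.2. *If $\kappa$ is finite, then $F[k]\ge G[k]^2/(12n^4\sqrt\kappa)$.*

PROOF. Let $\Gamma=\Pr[\zeta\ge k]\Pr[\zeta\le k]$. By Markov's inequality $\Pr[\zeta\le k]\ge1/(k+1)\ge1/n$, so $\Gamma\ge G[k]/n$. Also $\Gamma>0$, since $X$ has a positive density.

Let $X'$ be an independent copy of $X$, and define
$$X^{(j)}=X\cos\frac{j\pi}{2J}+X'\sin\frac{j\pi}{2J},\qquad j=0,\dots,J.$$
Each $X^{(j)}$ has law $N(0,\Sigma)$. With probability $\Gamma$, the count of failures is at least $k$ at $j=0$ and at most $k$ at $j=J$. In that event, either the count equals $k$ for some $j$, or two of the indicators $I(|X_i^{(j)}|>t)$ change in the same step.

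Write two consecutive vectors as $U+D$ and $U-D$. Then $U$ and $D$ are independent centered normal vectors with covariances $\cos^2(\pi/4J)\Sigma$ and $\sin^2(\pi/4J)\Sigma$. Indicator $i$ changes only if $U_i$ is within $|D_i|$ of $t$ or $-t$. This confines $U_i$ to a set of length at most $4|D_i|$.

For $i\ne l$ we have $1-\Sigma_{il}^2\ge1-|\Sigma_{il}|\ge\lambda_-\ge1/\kappa$. Since $\cos^2(\pi/4J)\ge1/2$, the density of $(U_i,U_l)$ is at most $\sqrt\kappa/\pi$. Hence both indicators change with probability at most
$$\frac{16\sqrt\kappa}{\pi}E|D_iD_l|\le\frac{\pi\sqrt\kappa}{J^2}.$$
Summing over pairs and steps gives
$$\Gamma\le(J+1)F[k]+2n^2\sqrt\kappa/J.$$
Take $J=\lceil4n^2\sqrt\kappa/\Gamma\rceil$. Then the last term is at most $\Gamma/2$, and $J+1\le6n^2\sqrt\kappa/\Gamma$. Therefore $F[k]\ge\Gamma^2/(12n^2\sqrt\kappa)$. □

## 4. HARDNESS OF THE SI PROBLEM

Any interval can be made to fail by a large enough error, so a formula cannot decide whether many failures are possible. It must decide how unlikely they are. We build estimates for which a satisfying assignment produces many failures from errors of moderate size, while a far formula requires much larger errors.

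### 4.1 Encoding Clauses as Linear Tests

Take a formula produced by Fact 2.5, with $m$ clauses and at most $3m$ variables. We use vectors with one coordinate for each literal. Write $\bar\ell$ for the negation of $\ell$ and $e_\ell$ for the corresponding basis vector.

Let $M$ be a positive multiple of 4. The *grid* consists of the multiples of $1/M$ in $[-1,1]$. The *tests* of a clause $\ell_1\vee\ell_2\vee\ell_3$ are the following vectors:

(1) $e_{\ell_j}-re_{\bar\ell_j}$, for $j\in\{1,2,3\}$ and grid points $r$ with $|r|\ge1/4$;

(2) $\sum_{j=1}^3(e_{\ell_j}-r_je_{\bar\ell_j})$, for grid points $r_1,r_2,r_3$ with all $|r_j|\le1/4$.

Each clause has $Q=9M/2+6+(M/2+1)^3\le M^3$ tests. Tests of different clauses are counted separately. Every test $w$ satisfies $\|w\|_\infty\le1$, $\|w\|_1\le4$, and $\|w\|^2\le4$.

LEMMA 4.1. (i) *If $x$ is the zero/one vector of true literals in a satisfying assignment, then $|\langle w,x\rangle|\ge1/4$ for every test $w$.*

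(ii) *If the formula is far and $\|g\|^2\le\epsilon_0M^2m/(8\Delta)$, then at least $\epsilon_0m/2$ tests satisfy $|\langle w,g\rangle|\le1$.*

PROOF. (i) A test of type (1) has value $1$ or $-r$ at $x$. In a test of type (2), each of the three terms has value $1$ or $-r_j$, and at least one has value $1$. Their sum is at least $1/2$.

(ii) For each variable, declare true the literal whose coordinate in $g$ has the larger absolute value, breaking ties arbitrarily. This assignment falsifies at least $\epsilon_0m$ clauses. At most $\epsilon_0m/(2\Delta)$ coordinates of $g$ exceed $M/2$ in absolute value, and their variables occur in at most $\epsilon_0m/2$ clauses. So at least $\epsilon_0m/2$ falsified clauses have all six of their coordinates in $[-M/2,M/2]$.

In such a clause, $g_{\ell_j}=\rho_jg_{\bar\ell_j}$ with $|\rho_j|\le1$. Let $r_j$ be a grid point nearest to $\rho_j$. Then
$$|g_{\ell_j}-r_jg_{\bar\ell_j}|\le\frac1{2M}\cdot\frac M2=\frac14 .$$
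If some $|r_j|\ge1/4$, a test of type (1) has absolute value at most $1/4$ at $g$. Otherwise a test of type (2) has absolute value at most $3/4$. □

### 4.2 Turning Tests into Estimates

Now let $g$ be a standard normal vector. For each test $w$ define
$$X_w=\tfrac14\langle w,g\rangle+\sigma_wZ_w,\qquad\sigma_w^2=1-\|w\|^2/16\in[3/4,1],\tag{1}$$
where the $Z_w$ are standard normal and independent of each other and of $g$. Each $X_w$ has variance one. Let $c(g)$ be the average of $\Pr[|X_w|\le t\mid g]$ over the $Qm$ tests.

LEMMA 4.2. *There are constants $M$, $A\ge1$, and $0<\gamma\le(1-q)/8$, depending only on $t$ and $q$, such that*
$$\Pr[c(g)\le\gamma]\ge e^{-Am}\quad\text{if the formula is satisfiable},$$
$$\Pr[c(g)<8\gamma]\le e^{-7Am}\quad\text{if the formula is far}.$$

PROOF. Choose $\beta>0$ so that $\Pr[|y+\sigma Z|\le t]\ge\beta$ whenever $|y|\le1/4$ and $\sigma^2\in[3/4,1]$. Choose a multiple $B$ of 4 with $\epsilon_0B^2/(32\Delta)\ge24$. For an integer $T\ge16(1+t)$, set
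$$M=BT,\qquad A=3T^2,\qquad\gamma=\frac{\beta\epsilon_0}{16M^3}.$$
As $T$ grows, $\gamma$ tends to zero like $T^{-3}$, while normal tails decay faster. We can therefore fix $T$ so that
$$\gamma\le(1-q)/8\qquad\text{and}\qquad\Pr[Z\ge T/16-1-t]\le\gamma.$$

Suppose that the formula is satisfiable, and let $x$ be as in Lemma 4.1(i). Consider the event $\|g-Tx\|_\infty\le1$. The two coordinates of each variable meet this condition with probability at least $2\varphi(T+1)\cdot\frac12\ge e^{-T^2}$. So the event has probability at least $e^{-Am}$. On the event, every test has $\frac14|\langle w,g\rangle|\ge T/16-1$, and hence $c(g)\le\gamma$.

Suppose that the formula is far. Since $g$ has at most $6m$ coordinates, $Ee^{\|g\|^2/4}\le2^{3m}$. By Markov's inequality,
$$\Pr\Big[\|g\|^2>\frac{\epsilon_0M^2m}{8\Delta}\Big]\le2^{3m}e^{-24T^2m}\le e^{-7Am}.$$
Outside this event, Lemma 4.1(ii) gives $c(g)\ge\beta\epsilon_0/(2Q)\ge8\gamma$. □

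### 4.3 Reaching a Prescribed Number of Failures

We next replicate the tests and add independent estimates, so as to obtain any prescribed $n$ and $k$. Put
$$c_*=\min\Big\{\frac{\gamma}{2Q},\frac{18\gamma^2}{7A}\Big\},\qquad C_1=2+\frac{16\Delta}{(1-q)c_*}.$$

LEMMA 4.3. *Suppose that $pn+1\le k\le qn$ and $c_*z^2/16\le m\le c_*z^2$. In time $\operatorname{poly}(n)$ one can construct an $n\times n$ correlation matrix with $\kappa\le C_1n/a$ and off-diagonal entries in $[-1/4,1/4]$ such that*
$$G[k]\ge\tfrac12e^{-Am}\ \text{ if the formula is satisfiable},\qquad G[k]\le2e^{-7Am}\ \text{ if it is far}.$$

PROOF. Let $\nu=1-p-4\gamma$, which lies in $(0,1)$. Choose an integer $b$ such that $N=bQm$ satisfies
$$a\le\nu N\le a+2Qm.$$
Consecutive values of $\nu N$ differ by less than $Qm$, so $O(\log n)$ bits of $p$ suffice to find $b$. Since $z^2\le a\le N$, we have $2Qm\le\gamma z^2\le\gamma N$. Thus
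$$a\le\nu N\le a+\gamma N.\tag{2}$$
The choice of $\gamma$ gives both $\nu-\gamma\ge q-p$ and $\nu-\gamma\ge(1-q)/3$. As $a\le(q-p)n$, it follows from (2) that $N\le n$ and $N\le3a/(1-q)$.

Form $X$ from $b$ copies of each variable in (1), all with the same $g$ but with independent noise terms, and from $n-N$ further independent standard normal variables. Then
$$\Sigma=D+WW^{\mathsf T}/16,\tag{3}$$
where $D$ is diagonal with entries in $[3/4,1]$, and each row of $W$ is a test or zero. The entries of $\Sigma$ are multiples of $1/(16M^2)$. Those off the diagonal have absolute value at most $1/4$.

The absolute row sums of $W$ are at most 4, and its absolute column sums are at most $bQ\Delta$. Hence $\|W\|^2\le4bQ\Delta$. Moreover,
$$bQ=\frac Nm\le\frac{48\,n}{(1-q)c_*a}.$$
Therefore $\kappa\le\frac43(1+bQ\Delta/4)\le C_1n/a$.

Given $g$, the count $\zeta$ is a sum of $n$ independent indicators, and
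$$E[\zeta\mid g]=(1-c(g))N+p(n-N)=pn+\nu N+(4\gamma-c(g))N.$$
By (2), this is at least $k+3\gamma a$ when $c(g)\le\gamma$, and at most $k-3\gamma a$ when $c(g)\ge8\gamma$. By Fact 2.1, a conditional deviation of $3\gamma a$ in a given direction has probability at most $e^{-18\gamma^2z^2}\le e^{-7Am}$.

Lemma 4.2 now gives $G[k]\ge e^{-Am}(1-e^{-7Am})\ge\frac12e^{-Am}$ in the satisfiable case, and $G[k]\le2e^{-7Am}$ in the far case. □

PROOF OF THEOREM 3.1(a). Let a formula from Fact 2.5 be given. We may assume that $m$ is large. Starting from a fixed point beyond which the regularity conditions hold, find the first $n$ at which $c_*z(n)^2$, computed to within 1, is at least $3m$. Then
$$m\le3m-1\le c_*z(n)^2\le4c_*z(n-1)^2\le4(3m+1)\le16m,$$
so Lemma 4.3 applies. Regularity also gives $\log n=O(m^{1/(1+\delta_0)})=o(m)$.

If the formula is satisfiable, Lemma 3.2 and the bound $\kappa\le C_1n$ give
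$$G[k]\ge F[k]\ge e^{-2Am}/n^{O(1)}\ge e^{-3Am}.$$
If it is far, then $F[k]\le G[k]\le e^{-6Am}$. Set $c_1=Ac_*/16$, so that $e^{c_1z^2}\le e^{Am}$. An approximation of either quantity within $e^{c_1z^2}$ is at least $e^{-4Am}$ in the first case and at most $e^{-5Am}$ in the second. It therefore decides satisfiability.

If $z\ge n^\delta$, then $n=m^{O(1)}$ and the reduction takes polynomial time. This proves (i).

For (ii), suppose that an algorithm runs in time $\exp(z^{2-\delta})\operatorname{poly}(n)$. Together with the reduction, it takes time $\exp(O(m^{1-\delta'}))$ for some $\delta'>0$. Since $m\le s(\log s)^{O(1)}$, this contradicts SH. □

## 5. SOLVING THE SI PROBLEM

Both algorithms rely on the effect of inflating all errors by a common factor. Write $X=\Sigma^{1/2}g$, where $g$ is standard normal in $\mathbb R^n$. For $d\ge0$, let $\mu_d$ be the law of $\sqrt{1+d}\,g$. When $\mu_d$ replaces $\mu_0$, the mean of $\zeta$ becomes $np_d$, where
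$$p_d=\Pr[\sqrt{1+d}\,|Z|>t].$$
This mean does not depend on $\Sigma$.

With $y=t/\sqrt{1+d}$, the derivative of $p_d$ is $y\varphi(y)/(1+d)$, which is positive and continuous. Also $p_d\to1$ as $d\to\infty$. Fix $d_*\ge1$ with $p_{d_*}\ge q$, and a rational $c_0\in(0,1/4)$ such that
$$p_d\ge p+c_0d\qquad(0\le d\le d_*).\tag{4}$$

At the point $\sqrt{1+d}\,g$, the logarithm of the likelihood ratio of $\mu_d$ to $\mu_0$ is
$$\tfrac d2\|g\|^2-\tfrac n2\log(1+d).\tag{5}$$
Its mean is the Kullback–Leibler divergence
$$\mathrm{KL}(\mu_d\|\mu_0)=\tfrac n2\big(d-\log(1+d)\big)\le nd^2/4.\tag{6}$$

### 5.1 A Solution Using Plain Monte Carlo

PROOF OF THEOREM 3.1(b). Choose $d\in[0,d_*]$ with $np_d=k$. By (4), $nd^2\le z^2/c_0^2$. Under $\mu_d$, the count $\zeta$ is an integer between $0$ and $n$ with mean $k$. Hence $\mu_d(\zeta\ge k)\ge1/(n+1)$.

Let $u=\log(2n+2)$. Every instance has $n\ge2$, so $u\le n$. By Fact 2.2 and (6), outside an event of $\mu_d$-probability at most $1/(2n+2)$, the quantity (5) is at most
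$$\frac{nd^2}4+d\sqrt{nu}+du\le\frac{nd^2}4+2d\sqrt{nu}\le\frac{3nd^2}4+2u.$$
Changing measure on the remaining part of $\{\zeta\ge k\}$ gives
$$G[k]\ge e^{-3nd^2/4-2u}\Big(\frac1{n+1}-\frac1{2n+2}\Big)\ge\frac{e^{-C_2z^2}}{(2n+2)^3},\qquad C_2=\frac3{4c_0^2}.$$
Lemma 3.2 supplies the bound on $F[k]$.

By Chebyshev's inequality, $O(1/(\epsilon^2v))$ independent trials approximate a probability of at least $v$ within $1+\epsilon$. Each trial draws $X$ and counts its failures, which takes polynomial time. The two running times follow. □

### 5.2 A Solution Using Exponential Tilting

Plain Monte Carlo is slow for large $z$, even when $\Sigma=I$. We now reweight the distribution so that $k$ failures become typical. The task is to show that the reweighted distribution can be sampled, and that it gives the single value $k$ enough probability.

Put $c_2=c_0^2/8$ and assume that $\kappa\le c_2n/a$. Then $\kappa\le n$, and
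$$\theta_0:=\frac a{c_0^2n}\le\frac1{8\kappa}.$$
For $0\le\theta\le\theta_0$, let $H(\theta)=Ee^{\theta\zeta}$. Let $P_\theta$ be the law with density $e^{\theta\zeta}/H(\theta)$ relative to the original law, and write $E_\theta$ for its expectation.

LEMMA 5.1. *There is a $\theta^*\in[0,\theta_0]$ with $E_{\theta^*}\zeta=k$.*

PROOF. Change measure to $\mu_d$ and apply Jensen's inequality. By (4) and (6),
$$\log H(\theta)\ge\theta np_d-\mathrm{KL}(\mu_d\|\mu_0)\ge\theta n(p+c_0d)-nd^2/4.$$
Taking $d=2c_0\theta\le1$ gives $\log H(\theta)\ge\theta pn+c_0^2\theta^2n$. The function $\log H$ is convex and vanishes at zero, so
$$E_{\theta_0}\zeta=(\log H)'(\theta_0)\ge\frac{\log H(\theta_0)}{\theta_0}\ge pn+c_0^2\theta_0n=k.$$
Since $E_0\zeta=pn<k$, continuity gives the result. □

To sample from $P_\theta$, choose $\eta\in[\lambda_-/4,\lambda_-/2]$. Write $X$ as the sum of $Y\sim N(0,\Sigma-\eta I)$ and an independent $N(0,\eta I)$ vector. Given $Y$, the intervals fail independently with probabilities $\psi(Y_i)$, where
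$$\psi(y)=\Phi\Big(\frac{y-t}{\sqrt\eta}\Big)+\Phi\Big(\frac{-y-t}{\sqrt\eta}\Big).$$
Under $P_\theta$ they are still independent given $Y$, now with failure probabilities
$$\psi_\theta(Y_i)=\frac{e^\theta\psi(Y_i)}{1+(e^\theta-1)\psi(Y_i)}.$$
The vector $Y$ then has density proportional to $e^{-V}$, where
$$V(y)=\tfrac12y^{\mathsf T}(\Sigma-\eta I)^{-1}y-\sum_i\log\big(1+(e^\theta-1)\psi(y_i)\big).$$

LEMMA 5.2. *For $0\le\theta\le\theta_0$, the function $V$ is minimized at $0$, and*
$$\frac1{2\lambda_+}I\preceq\nabla^2V\preceq\frac2\eta I,\qquad|\psi_\theta'|\le\frac1{\sqrt\eta}.$$

PROOF. We have $|\psi'|\le\varphi(0)/\sqrt\eta\le1/(2\sqrt\eta)$ and $|\psi''|\le2\varphi(1)/\eta\le1/(2\eta)$. Since $\theta\le1/8$, we also have $e^\theta-1\le2\theta$. Thus the second derivative of $\log(1+(e^\theta-1)\psi)$ lies between $-(\theta+\theta^2)/\eta$ and $\theta/\eta$.

The eigenvalues of $(\Sigma-\eta I)^{-1}$ lie in $[1/\lambda_+,1/\eta]$, and $\theta/\eta\le4/(8\kappa\lambda_-)=1/(2\lambda_+)$. This gives both bounds on $\nabla^2V$. Being even and convex, $V$ is minimized at $0$. Finally, $|\psi_\theta'|\le e^\theta|\psi'|\le1/\sqrt\eta$. □

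The ratio of the two Hessian bounds is at most $16\kappa$. By Fact 2.4(ii), we can sample $Y$, and then $\zeta$, to total variation distance $\xi$ in time $\operatorname{poly}(L,1/\xi)$.

LEMMA 5.3. *With $h=1/(2n+2)$, we have $P_{\theta^*}(\zeta=k)\ge h^4/(32\kappa n^2)$.*

PROOF. All probabilities in this proof refer to $P_{\theta^*}$. Let $S=\sum_i\psi_{\theta^*}(Y_i)$ be the conditional mean of $\zeta$. Then $0\le S\le n$, the mean of $S$ is $k$, and $\|\nabla S\|^2\le n/\eta$.

Let $\alpha_+$, $\alpha_-$, and $\alpha_0$ be the probabilities of $S\ge k+h$, of $S\le k-h$, and of $|S-k|<h$. We first show that
$$\alpha_0\ge\frac{h^3}{32\kappa n^2}.\tag{7}$$
This is clear if $\alpha_0\ge1/5$. Otherwise one of $\alpha_+,\alpha_-$ is at least $2/5$. Say it is $\alpha_-$; the other case is symmetric. Then
$$0=E(S-k)\le n\alpha_++h\alpha_0-h\alpha_-$$
gives $\alpha_+\ge h/(5n)$.

Let $f$ be $(S-k)/h$ truncated to $[-1,1]$. It equals $1$ with probability $\alpha_+$ and $-1$ with probability $\alpha_-$, so $\operatorname{Var}f\ge4\alpha_+\alpha_-\ge h/(4n)$. Its gradient vanishes almost everywhere outside $\{|S-k|<h\}$. By Fact 2.4(i) and Lemma 5.2,
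$$\frac h{4n}\le\operatorname{Var}f\le2\lambda_+\frac{n}{\eta h^2}\,\alpha_0\le\frac{8\kappa n}{h^2}\,\alpha_0.$$
This proves (7).

Now fix $Y$ with $|S-k|<h$. Move the $n$ conditional failure probabilities within $[0,1]$, by a total amount $|S-k|$, so that they sum to $k$. This changes the conditional law of $\zeta$ by at most $h$ in total variation. By Fact 2.3,
$$P_{\theta^*}(\zeta=k\mid Y)\ge\frac1{n+1}-h=h.$$
Multiplying by (7) completes the proof. □

The algorithm does not need to know $\theta^*$. It tries a grid of values.

*Function TiltedSI* $(\Sigma,k,\epsilon)$

1. For each $\theta_j=j/n$ in $[0,\theta_0]$, draw independent samples of $\zeta$ under $P_{\theta_j}$.
2. Let $\tilde r_j$, $\tilde f_j$, and $\tilde g_j$ be the sample means of $e^{\zeta/n}$, $I(\zeta=k)$, and $e^{-\theta_j(\zeta-k)}I(\zeta\ge k)$.
3. Choose $j$ to maximize $\tilde f_j$, and set $\tilde H=\tilde r_0\cdots\tilde r_{j-1}$.
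4. Return $\tilde He^{-\theta_jk}\tilde f_j$ for $F[k]$, and $\tilde He^{-\theta_jk}\tilde g_j$ for $G[k]$.

PROOF OF THEOREM 3.1(c). Let $r_j,f_j,g_j$ be the exact expectations estimated in line 2. For every $j$, the definition of $P_{\theta_j}$ gives
$$r_j=\frac{H(\theta_j+1/n)}{H(\theta_j)},\qquad F[k]=H(\theta_j)e^{-\theta_jk}f_j,\qquad G[k]=H(\theta_j)e^{-\theta_jk}g_j.$$
Thus line 4 would be exact with exact expectations. Note that $r_j\ge1$ and $g_j\ge f_j$.

Let $\theta$ be the largest grid value not exceeding $\theta^*$. The density of $P_\theta$ relative to $P_{\theta^*}$ is
$$e^{-(\theta^*-\theta)\zeta}H(\theta^*)/H(\theta)\ge e^{-1}.$$
By Lemma 5.3 and $\kappa\le n$, some $f_j$ is therefore at least $\tau=h^4/(96n^3)$.

All sampled quantities lie in $[0,e]$. By Fact 2.1, $\operatorname{poly}(n,1/\epsilon)$ exact samples make every estimate in line 2 accurate to within $\epsilon\tau/(20n)$, with probability at least $9/10$. We run the approximate sampler so that its total variation errors sum to at most $1/10$. This still takes polynomial time, and the estimates have the stated accuracy with probability at least $4/5$.

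When they do, the index chosen in line 3 satisfies $g_j\ge f_j\ge\tau/2$. Each output is then a known number times at most $n$ estimates, each with relative error at most $\epsilon/(10n)$. Both outputs are correct within $1+\epsilon$. □

## 6. FUTURE WORK

Theorem 3.1 locates the threshold in $\kappa$ only up to a constant factor. We have not optimized the constants, and we do not know whether a single critical value of $a\kappa/n$ separates the two regimes. Our hard instances have $\lambda_-\ge3/4$, so it is also natural to ask whether the FPRAS for $G[k]$ needs only a bound on $\lambda_+$.

We have not treated values of $k$ below the mean, or confidence levels that vary with $n$. Our results concern the normal model that defines the SI problem. How well that model describes the far tail of a particular sampling estimator is a separate question.

## 7. RELATED WORK

The SI problem and its first hardness proof are due to Xu et al. [2008]. They also give a Monte Carlo solution with an additive error guarantee, and moment-based approximations. Part (b) of our theorem gives a relative error guarantee for the same Monte Carlo method. Their covariance formula for the estimator of Haas and Hellerstein [1999] supplies the input to the problem; Nirkhiwale et al. [2013] develop such second-moment analysis for more general sampling plans. In statistics, $G[k]$ is the $k$-familywise error rate when all null hypotheses hold [Lehmann and Romano 2005]. We know of no earlier hardness result for the unit-score SI problem.

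Several algorithms compute related normal integrals. Cousins and Vempala [2018] approximate the normal measure of a convex body, but our events are not convex. Barvinok [2026] approximates exponential integrals of sums of Lipschitz functions with sparse dependencies, generally in quasi-polynomial time. Our indicators are discontinuous, and part (c) allows dense matrices. Nagaraj et al. [2016] give importance sampling estimators for normal tails, with efficiency measured as the event becomes rarer.

The closest reduction to that of Section 4 is by Karnin et al. [2012]. They encode bounded-occurrence clauses as vectors to rule out an approximation scheme for the furthest hyperplane problem. We borrow that encoding idea and their way of discarding the few large coordinates. Our reduction must compare probabilities rather than margins, and the grid of tests makes its gap large enough to dominate the volume factors. Kisfaludi-Bak et al. [2026] also derive running-time lower bounds from a gap version of SH.

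Section 5.2 combines known ideas. Tilting failure indicators conditionally on normal factors is the method of Glasserman and Li [2005] for credit portfolios. Obtaining a log-concave mixture of product measures under a spectral condition is the approach of Bauerschmidt and Bodineau [2019]. Carlson et al. [2022] pass from a tilted measure to a fixed count through a local limit theorem, whose role Lemma 5.3 plays here. For Ising models, a spectral threshold between easy and hard instances is known [Eldan et al. 2022; Galanis et al. 2024]. Theorem 3.1 gives a threshold of this kind for the SI problem, at a location that depends on $k$.

## 8. CONCLUSION

The SI problem remains hard when its scores are those of a GROUP BY query, and correlation is the cause. At a fixed confidence level, and for $k$ in the range that we study, the difficulty is governed by two quantities. The ratio $a\kappa/n$ separates the instances that we solve in polynomial time from the hard ones, up to a constant factor. On the hard side, $z^2$ determines the logarithm of the best polynomial-time approximation factor, again up to a constant, provided that $k$ is regular, $z\ge n^\delta$, and $RP\ne NP$.

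## APPENDIX

### A. The Hard Matrices Arise from GROUP BY Queries

PROPOSITION A.1. *Every matrix (3) is the correlation matrix of the Haas–Hellerstein estimators for a SUM/GROUP BY query over two tables of size $\operatorname{poly}(n)$.*

PROOF. Every positive rational number is a sum of four rational squares. Applying this to the entries of $D$ gives $\Sigma=UU^{\mathsf T}$, where $U$ is rational and has $\operatorname{poly}(n)$ columns.

Table R contains two keys $j^+$ and $j^-$ for each column $j$ of $U$. Table S contains the (key, group, value) tuples $(j^\pm,i,\pm U_{ij})$. The query joins the tables on the key and sums the values by group. Keep all of S, and sample $n_R$ of the $N_R$ rows of R without replacement, where $2\le n_R<N_R$.

Let $f_i(r)$ be the contribution of row $r$ to group $i$. Put $\alpha=N_R/n_R$ and $\beta=(N_R-1)/(n_R-1)>1$. By the covariance formula of Xu et al. [2008, Theorem A.5], the estimators for groups $i$ and $l$ have covariance
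$$(\alpha-1)\sum_rf_i(r)f_l(r)+\Big(\frac\alpha\beta-1\Big)\sum_{r\ne r'}f_i(r)f_l(r').$$
The first sum is $2\Sigma_{il}$. Since $\sum_rf_i(r)=0$, the second sum is $-2\Sigma_{il}$. The covariance is therefore $2\alpha(1-1/\beta)\Sigma_{il}$, a fixed positive multiple of $\Sigma_{il}$. □
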